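# THE NUMBER OF CONTINUOUS FORMULAS NEEDED TO APPROXIMATE FIXED POINTS IN FINITE-DIMENSIONAL AND INFINITE-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

Fixed point problems, equilibrium problems and variational inequalities usually depend on data, and so take the form

$$0\in F(b,x),\qquad x\in C, \tag{*}$$

where $C$ is a compact convex set in a locally convex space, $F$ is a multivalued mapping, and the data $b$ range over a compact space $B$. Under the usual continuity, convexity and inward boundary conditions, (*) is solvable for every $b$ [2], [7]. Building on Scarf's algorithm [15], Tuy [19] showed that one combinatorial method produces approximate solutions in both finite and infinite dimensions.

A pivoting method distinguishes more and more cases as the accuracy increases. Some distinction of cases is unavoidable, because solutions cannot in general be selected continuously (see e.g. [17]). We ask how much of it is necessary. Call the *genus* of (*) the least $k$ such that, for any prescribed accuracy, there are $k$ continuous mappings $s_1,\dots,s_k:B\to C$ (the «formulas») with the property that for every $b$ one of the points $s_i(b)$ solves (*) to that accuracy. The formulas may depend on the accuracy, but their number may not. For single-valued $F$, accuracy refers to the residual, not to the distance from an exact solution. Under the conditions just mentioned (Definition 1) we prove the following.

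1. If $C$ has finite dimension $d\ge2$, the genus is at most $d+1$, whatever the compact space $B$. The bound is attained for $d=2$.
2. If $k\ge 2$ and $\dim B\le (k-2)2^k+1$, the genus is at most $k$, whatever the set $C$.
3. If $\dim C\ge k2^k+2$, there is a fixed point problem on $C$ with $\dim B=k2^k$ whose genus exceeds $k$.

Thus in infinite dimensions the largest genus of a problem with $n$ parameters is

$$\log_2 n-\log_2\log_2 n+O(1),$$

and we determine it up to an error of one. The genus is bounded over all problems on $C$ exactly when $C$ is finite-dimensional. As an illustration, take two-person games with 100 strategies per player and payoffs in $[0,1]$. For every $\varepsilon>0$ there are twelve polynomial mappings of the payoffs, one of which always gives an $\varepsilon$-equilibrium. We make no claim about the cost of evaluating the formulas. Nor do we find the largest genus in a given dimension $d\ge3$; our bounds leave it between about $\log_2 d$ and $d+1$.

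The question belongs to the topological complexity of algorithms, introduced by Smale [18] on the basis of the genus of a fibration in the sense of Schwarz [16]. For roots of complex polynomials the number of cases is unbounded as the degree grows, even if only one root is wanted [20]. Zeros of functions of one real variable were studied in [9], [14]. Schwarz's dimension estimate gives $n+1$ formulas for $n$ parameters. We know of no earlier bound logarithmic in $n$, and, for $d\ge2$, of none depending on $d$ alone. The cup product estimates used for polynomials give no lower bound here, because by Dold's fixed point transfer [4] the cohomology of $B$ injects into that of every neighbourhood of the fixed point set. The ideas we borrow are credited where they are used.

As for notation, $X$ is a real Hausdorff locally convex space, $C\subset X$ is nonempty, compact and convex, and $I_C(x)$ is the closure of $\bigcup_{\lambda\ge0}\lambda(C-x)$. The space $B$ is nonempty, compact and Hausdorff, and $\dim B$ is its covering dimension. We write $D$ for the unit ball of $R^d$ and $S$ for its boundary. Points of a join $E*E'$ are written $\lambda e\oplus(1-\lambda)e'$, and $E^{*k}$ is the join of $k$ copies of $E$. Joins and function spaces are formed among compactly generated spaces. «$(-1)$-connected» means nonempty, and a mapping is $m$-connected if its homotopy fibres are $(m-1)$-connected. The join of a $p$-connected and a $q$-connected space is $(p+q+2)$-connected [13].

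## § 1. FAMILIES OF EQUATIONS IN FINITE DIMENSIONS

### 1. The genus of a family.

**Definition 1.** An *inward family* on $C$ over $B$ is an upper semi-continuous multivalued mapping $F$ on $B\times C$, with nonempty convex compact values, of one of the following two kinds.

a) The values lie in $X$, and $F(b,x)\cap I_C(x)\ne\emptyset$ for all $(b,x)$.

b) The affine hull of $C$ is $X$, the values lie in $X^*$ with the weak* topology, and for all $b$ and all $x$ in the algebraic boundary of $C$,
$$(\forall u\in I_C(x))\ (\exists v\in F(b,x))\qquad \langle v,u\rangle\ge0 .$$

These are the inward and inward* conditions of [19]. If $f:B\times C\to C$ is continuous, then $f(b,x)-x$ is of kind a), and we speak of a *family of self-maps*.

**Definition 2.** Let $Z(F)=\{(b,x):0\in F(b,x)\}$, and let $W\supset Z(F)$ be open in $B\times C$. Continuous mappings $s_1,\dots,s_k:B\to C$ are *formulas for $W$* if for every $b$ some $(b,s_i(b))$ lies in $W$. The *genus* $g(F)$ is the least $k$ such that every such $W$ has $k$ formulas.

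When $F$ is single-valued, compactness shows that it suffices to consider the sets $W=F^{-1}(O)$, with $O$ an open neighbourhood of $0$.

**Theorem 1.** *If $\dim C\le d$, where $2\le d<\infty$, then $g(F)\le d+1$ for every inward family $F$ on $C$.*

The proof begins with a reduction to a polyhedral problem. Since § 2 needs the same reduction, we carry it out for an arbitrary $C$.

### 2. Reduction to polyhedra.

The first step is a separation argument of the kind used in [2].

**Lemma 1.** *Let $F$ be an inward family and let $W\supset Z(F)$ be open. There are a finite-dimensional compact convex set $Q\subset C$ and a continuous $h:B\times Q\to Q$ such that $h(b,x)=x$ implies $(b,x)\in W$.*

**Proof.** Suppose $F$ is of kind a). If $(b,x)\notin W$, some functional is positive on $F(b,x)$. By upper semi-continuity it is positive on all nearby values. A finite partition of unity therefore gives a continuous mapping $v$ from $B\times C$ to a finite-dimensional subspace of $X^*$ such that $v(b,x)$ is positive on $F(b,x)$ whenever $(b,x)\notin W$.

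At such a point $F(b,x)$ meets $I_C(x)$, so $\langle v(b,x),y-x\rangle>0$ for some $y\in C$. This inequality also persists nearby. A second partition of unity gives a polytope $Q\subset C$ and a continuous $h:B\times C\to Q$ with
$$\langle v(b,x),h(b,x)-x\rangle>0\qquad\text{outside } W.$$
The restriction of $h$ to $B\times Q$ is as required.

Suppose $F$ is of kind b). In the same way we obtain a continuous mapping $u$ from $B\times C$ to a finite-dimensional subspace of $X$ such that $\langle v,u(b,x)\rangle<0$ for all $v\in F(b,x)$ whenever $(b,x)\notin W$. Choose finitely many points of $C$ whose affine hull $H$ contains a translate of this subspace. Put $Q=C\cap H$, and translate so that $0$ is interior to $Q$ in $H$. Let $h(b,x)$ be the image of $x-u(b,x)$ under the radial retraction of $H$ onto $Q$.

If $h(b,x)=x$, there are two possibilities. Either $u(b,x)=0$, or $x$ lies on the boundary of $Q$ in $H$, hence on the algebraic boundary of $C$, and $u(b,x)=-\lambda x\in I_C(x)$ with $\lambda>0$. Both are impossible outside $W$. □

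By a *complex* we mean a finite complex of closed convex cells.

**Definition 3.** A *diagram* $E$ on a complex $K$ assigns a space $E_\sigma$ to each cell $\sigma$, and a mapping $E_\tau\to E_\sigma$ to each inclusion $\tau\subset\sigma$, compatibly with composition. A *section* of $E$ is a system of continuous mappings $\sigma\to E_\sigma$ commuting with these mappings.

For a space $E$, let $L(E)$ be the space of mappings $D\to E*S$ whose restriction to $S$ is the inclusion. Define $j:E\to L(E)$ by
$$j(e)(\rho z)=(1-\rho)e\oplus\rho z\qquad(z\in S,\ 0\le\rho\le1).$$
Thus $j(e)$ parametrizes the cone $\{e\}*S$. Joins and $L$ are applied to diagrams cell by cell.

**Lemma 2.** *Let $F$ be an inward family and let $W\supset Z(F)$ be open. There are an integer $d$ with $2\le d\le\max(2,\dim C)$, a complex $K$ with $\dim K\le\dim B$, and a diagram $V$ of nonempty compact polyhedra on $K$, such that:*

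*1) $L(V)$, formed with this $d$, has a section;*

*2) if $V^{*k}$ has a section, then $W$ has $k$ formulas.*

**Proof.** Take $Q$ and $h$ from Lemma 1, and put $d=\max(2,\dim Q)$. Place $Q$ affinely in the interior of $D$, and let $p:D\to Q$ be a retraction. By compactness there is $\eta>0$, smaller than the distance from $Q$ to $S$, such that
$$|h(b,p(y))-y|<2\eta\ \Longrightarrow\ (b,p(y))\in W. \tag{1.1}$$

Choose a finite open cover of $B$, of multiplicity at most $\dim B+1$, on each member of which $h(b,\cdot)$ varies by less than $\eta$ in the uniform norm. Choose a point $b_i$ in the $i$-th member. Let $K$ be the nerve of the cover, and let $\nu:B\to K$ be given by a subordinate partition of unity. For $a\in K$ with barycentric coordinates $a_i$, put $f(a,y)=\sum_i a_ih(b_i,p(y))\in Q$. Then
$$|f(\nu(b),y)-h(b,p(y))|<\eta . \tag{1.2}$$

Subdivide $K$ and choose a cubical grid in $R^d$. Let $V_\sigma$ be the union of the closed cubes that meet
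$$\{y\in D:\ |f(a,y)-y|\le\eta/2\ \text{ for some } a\in\sigma\}.$$
These polyhedra are nonempty by Brouwer's theorem, and $V_\tau\subset V_\sigma$ for $\tau\subset\sigma$. If the subdivision and the grid are fine enough, then $V_\sigma\subset D$ and
$$|f(a,y)-y|<\eta\qquad(a\in\sigma,\ y\in V_\sigma). \tag{1.3}$$

When $f(a,y)\ne y$, let $r(a,y)$ be the point where the ray from $f(a,y)$ through $y$ meets $S$. Set
$$\gamma_a(y)=\lambda y\oplus(1-\lambda)r(a,y),\qquad \lambda=\max\bigl(0,\,1-2|f(a,y)-y|/\eta\bigr).$$
For $a\in\sigma$ this is a point of $V_\sigma*S$ depending continuously on $(a,y)$. For $y\in S$ we have $\lambda=0$ and $r(a,y)=y$. This proves 1). The section $\gamma$ is a form of Dold's transfer [4].

Finally, let $a\mapsto\bigoplus_i t_i(a)x_i(a)$ be a section of $V^{*k}$. The mappings $y_i(a)=\min(1,kt_i(a))\,x_i(a)$, taken to be $0$ where $t_i(a)=0$, are continuous from $K$ to $D$. For $a\in\sigma$ some $t_i(a)\ge1/k$, and then $y_i(a)\in V_\sigma$. By (1.1)–(1.3), the mappings $p\circ y_i\circ\nu$ are formulas for $W$. □

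### 3. Self-maps of a join.

We shall remove the obstructions to a section of $V^{*(d+1)}$ by iterating a homologically trivial self-map. The use of such iterates goes back to Conner and Floyd [3].

**Lemma 3.** *Let $d\ge2$, let $V$ be a nonempty compact polyhedron, and let $J=V^{*(d+1)}$. To each $\gamma\in L(V)$ one can assign a mapping $\Phi_\gamma:J\to J$, continuously in $\gamma$ and naturally in $V$, so that some iterate of $\Phi_\gamma$ is null-homotopic.*

**Proof.** Identify $(D,S)$ with $(\Delta,\partial\Delta)$, where $\Delta$ is the standard simplex in $R^{d+1}$, and put $P=V^{d+1}$. Given $x=(x_0,\dots,x_d)\in P$ and a point $\lambda y\oplus(1-\lambda)t$ of $V*\partial\Delta$, let $u_i=(1-\lambda)t_i-\lambda$. Since some $t_i$ vanishes, $u\ne0$ and some $u_i\le0$. Define
$$\Theta\bigl(x,\lambda y\oplus(1-\lambda)t\bigr)=\bigoplus_{i=0}^d\frac{|u_i|}{\sum_l|u_l|}\,x_i',\qquad x_i'=\begin{cases}x_i,&u_i\ge0,\\ y,&u_i<0.\end{cases}$$
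For $\lambda=1$ the value does not depend on $t$, and for $\lambda=0$ it is $\bigoplus t_ix_i$. So $\Theta:P\times(V*\partial\Delta)\to J$ is well defined and continuous. Put
$$\Phi_\gamma\Bigl(\bigoplus t_ix_i\Bigr)=\Theta(x,\gamma(t)).$$
This is the identity on the part $J_0\subset J$ where some $t_i=0$, and so it is well defined. It is continuous in all its variables and natural in $V$.

We claim that $\Phi_\gamma$ induces zero on reduced integral homology. Triangulate $V$, and suppose first that $\gamma=j(y)$ for a vertex $y$. As some $u_i\le0$, the image of $\Phi_\gamma$ lies in the union of the $d+1$ subcomplexes obtained from $J$ by replacing one factor $V$ by $\{y\}$. Every intersection of these subcomplexes is a cone. Their union is therefore acyclic, by the Mayer–Vietoris sequence, and the claim holds for $j(y)$.

For general $\gamma$, observe that $J$ is obtained by attaching $P\times\Delta$ to $J_0$ along $P\times\partial\Delta$. Let $J'$ be obtained by attaching $P\times(V*\partial\Delta)$ instead. Then $\mathrm{id}\times\gamma$ induces a mapping $\hat\gamma:J\to J'$, the mapping $\Theta$ extends to $J'$ by the identity on $J_0$, and $\Phi_\gamma=\Theta\hat\gamma$.

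After a homotopy fixed on $\partial\Delta$ we may assume that $\gamma$ is cellular. The group $H_d(V*\partial\Delta,\partial\Delta)\cong H_0(V)$ is generated by the cones $j(y)$. Hence, as cellular chains,
$$\gamma_\#\Delta=\sum_y w_y\,j(y)_\#\Delta+\partial e$$
for some integers $w_y$ and some $(d+1)$-chain $e$. Taking boundaries gives $\sum w_y=1$. Consequently the chain maps $\hat\gamma_\#$ and $\sum w_y\widehat{j(y)}_\#$ agree on $J_0$. They are chain homotopic, by the homotopy that vanishes on $J_0$ and sends a cell $c\times\Delta$ to $(-1)^{\dim c}c\times e$. Therefore, on reduced homology,
$$(\Phi_\gamma)_*=\sum_y w_y(\Phi_{j(y)})_*=0 .$$

Being a join of at least three nonempty spaces, $J$ is simply connected. The infinite mapping telescope of $\Phi_\gamma$ is thus simply connected and acyclic, hence contractible. The first copy of $J$ is compact, so it contracts within a finite part of the telescope. Retracting this part onto its last copy of $J$, we see that an iterate of $\Phi_\gamma$ is null-homotopic. □

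**Proof of Theorem 1.** Given $W$, apply Lemma 2. The integer it provides is at most $d$, and we may assume that it equals $d$. Let $a\mapsto\gamma_a$ be the section of $L(V)$. We construct a section of $J=V^{*(d+1)}$ one cell at a time, choosing it arbitrarily at the vertices.

Suppose a section $s$ is defined on a subcomplex that contains $\partial\sigma$ but not $\sigma$. Fix $a_0\in\sigma$, and choose $m$ so that $\Phi_{\gamma_{a_0}}^m$ is null-homotopic on $J_\sigma$. By naturality,
$$s'(a)=\Phi_{\gamma_a}^m(s(a))$$
is again a section on the same subcomplex. Contracting $\sigma$ to $a_0$ shows that $s'|_{\partial\sigma}$ is homotopic in $J_\sigma$ to $\Phi_{\gamma_{a_0}}^m\circ s|_{\partial\sigma}$, which is null-homotopic. So $s'$ extends over $\sigma$.

After finitely many steps we have a section on $K$, and Lemma 2 gives $d+1$ formulas. □

### 4. The plane.

We first note how to transfer examples from a ball to a set $C$ of at least the same dimension. Identify the ball, by a homeomorphism, with a simplex in $C$. Tietze's theorem gives a retraction $r$ of $C$ onto this simplex. If $f$ is a family of self-maps of the ball, then $f(b,r(x))$ is a family of self-maps of $C$ with the same fixed points. Its genus is at least that of $f$, because formulas $s_i$ for $\{(b,x):(b,r(x))\in W\}$ give formulas $r\circ s_i$ for $W$.

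**Theorem 2.** *If $\dim C\ge2$, there is a family of self-maps of $C$ over the two-dimensional torus with genus at least $3$.*

**Proof.** For complex numbers $b_1,b_2$ of modulus one, put
$$p_b(z)=\prod_{u^3=b_1,\ v^3=b_2}\Bigl(z-u-\frac v{10}\Bigr),\qquad q_b(z)=\prod_{u^2=b_1,\ v^2=b_2}\Bigl(z-2u-\frac v{10}\Bigr).$$
The field $F(b,z)=-p_b(z)\overline{q_b(z)}^{\,2}$ is asymptotic to $-|z|^{16}z$, so it points strictly inward on the boundary of a large disc. The radial retraction of $z+F(b,z)$ onto this disc is a family of self-maps with fixed point set $Z(F)$.

The thirteen roots are always distinct. So $Z(F)$ is the disjoint union of the coverings $(u,v)\mapsto(u^3,v^3)$ and $(u,v)\mapsto(u^2,v^2)$ of the torus, and a small neighbourhood $W$ retracts onto it fibrewise.

Two formulas for $W$ would give an open cover $O_1,O_2$ of the torus with a section of $Z(F)$ over each $O_i$. The homology class of every loop in $O_i$ would then be divisible by $2$ or by $3$. If some loop in $O_i$ had a nonzero class, we could make it polygonal and split it at its crossings, obtaining a simple closed curve in $O_i$ with a nonzero class. But on the torus such a class is primitive.

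Hence all one-dimensional cohomology classes of the torus vanish on $O_1$ and on $O_2$. The cup product of any two of them is then zero, which is false. □

## § 2. FAMILIES OF EQUATIONS IN INFINITE DIMENSIONS

### 1. A logarithmic upper bound.

We now put no restriction on $C$, and count the parameters instead.

**Theorem 3.** *Let $k\ge2$. If $\dim B\le(k-2)2^k+1$, then $g(F)\le k$ for every inward family $F$ over $B$.*

We use two known theorems.

(F) *If $E$ is $(r-1)$-connected, with $r\ge1$, then $j:E\to L(E)$ is $(2r-1)$-connected.*

This is Freudenthal's suspension theorem [8, Corollary 4.24]. Indeed, we may assume that $E$ is a CW complex with a vertex $e_0$. Collapsing the disc $\{e_0\}*S$ then identifies $j$, up to weak equivalence, with the suspension mapping $E\to\Omega^d\Sigma^dE$.

For the second theorem, let $M$ be a simplex with $q$ vertices. Its faces correspond to the nonempty sets $U$ of vertices, which we regard as discrete spaces. For a compact polyhedron $Y$, let $T(Y)$ be the space of sections of the diagram $U\mapsto Y*U$ on $M$. The constant sections define a mapping $Y\to T(Y)$.

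(BM) *If $Y$ is $c$-connected, with $c\ge1$, then $Y\to T(Y)$ is $(qc+1)$-connected.*

This is a case of the higher Blakers–Massey theorem [5, Theorem 2.3]. That theorem says that a strongly homotopy cocartesian cube whose initial mappings are $k_i$-connected is $\bigl(1+\sum(k_i-1)\bigr)$-cartesian. Here the cube is $U\mapsto Y*U$, with $U=\emptyset$ allowed, and each of its $q$ initial mappings is $(c+1)$-connected.

**Lemma 4.** *1) A diagram of $(n-1)$-connected spaces on a complex of dimension at most $n$ has a section.*

*2) Let $E\to E'$ be a mapping of diagrams which is $m$-connected on each cell, and suppose $E'$ has a section. Then some diagram of $(m-1)$-connected spaces admits a mapping to $E$.*

**Proof.** The first assertion follows by extension over the skeleta. For the second, let $s$ be the section of $E'$. Let $A_\sigma$ be the space of triples $(a,e,\omega)$, where $a\in\sigma$, $e\in E_\sigma$, and $\omega$ is a path in $E'_\sigma$ from the image of $e$ to $s(a)$. These spaces form a diagram mapping to $E$. The projection $A_\sigma\to\sigma$ is a fibration over a contractible base, and its fibres are homotopy fibres of $E_\sigma\to E'_\sigma$. □

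The next lemma says that each further formula doubles the connectivity. A single use of (F) in this way is familiar from obstruction theory in the stable range (see [11]). The point here is that the step can be repeated.

**Lemma 5.** *Let $V$ be a diagram of nonempty spaces such that $L(V)$ has a section. Let $A$ be a diagram of $(r-2)$-connected spaces on the same complex, with $r\ge1$. Then for every $k$ some diagram of $(2^kr-2)$-connected spaces admits a mapping to $A*V^{*k}$.*

**Proof.** The spaces of $A*V$ are $(r-1)$-connected. By (F), the mapping $A*V\to L(A*V)$ is $(2r-1)$-connected on each cell. Its target receives a mapping from $L(V)$, and so has a section. Lemma 4 gives a diagram $A'$ of $(2r-2)$-connected spaces and a mapping $A'\to A*V$. Apply the same argument to $A'$, and so on, $k$ times in all. □

To exploit this fully we first join with auxiliary finite sets and afterwards remove them. The device is taken from Goodwillie's construction of the Taylor tower [6].

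**Proof of Theorem 3.** Given $W$, take $K$ and $V$ from Lemma 2, and let $n=\dim K$. We must find a section of $V^{*k}$. For $k=2$ we have $n\le1$, and Lemma 4 applies directly. So let $k\ge3$.

Put $q=2^k$, and let $M$ be a simplex with $q$ vertices. For $N\ge0$ consider the complex $K\times M^N$, of dimension $n+(q-1)N$, and the diagram $E^N$ on it given by
$$(\sigma,U_1,\dots,U_N)\longmapsto V_\sigma^{*k}*U_1*\dots*U_N .$$

First let $N=n+1$. The spaces $U_1*\dots*U_N$ are $(N-2)$-connected. Regard $V$ as a diagram on $K\times M^N$; then $L(V)$ still has a section. By Lemma 5, some diagram of $(qN-2)$-connected spaces maps to $E^N$. Since $n+(q-1)N=qN-1$, that diagram has a section, and hence so does $E^N$.

Now suppose that $E^N$ has a section for some $N\ge1$. By the exponential law, this is the same as a section of $T(E^{N-1})$ on $K\times M^{N-1}$. Each space of $E^{N-1}$ is a join of $k+N-1$ nonempty compact polyhedra, and so is $(k+N-3)$-connected. By (BM), the mapping $E^{N-1}\to T(E^{N-1})$ is $m$-connected on each cell, where
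$$m=q(k-2)+1+q(N-1)\ \ge\ n+(q-1)(N-1)=\dim(K\times M^{N-1}).$$
The two parts of Lemma 4 now give a section of $E^{N-1}$.

Descending from $N=n+1$, we reach a section of $E^0=V^{*k}$. □

### 2. The lower bound.

**Theorem 4.** *Let $k\ge1$ and $\dim C\ge k2^k+2$. There are a compact polyhedron $B$ of dimension $k2^k$ and a family of self-maps of $C$ over $B$ whose genus exceeds $k$.*

Call a finite covering $\tilde B\to B$ *balanced* if there is a locally constant integer function $w$ on $\tilde B$ whose sum over each fibre is $1$. The theorem follows from the next two lemmas.

The first lemma rests on a Borsuk–Ulam argument along a deformation of antipodal pairs, an idea due to Hopf [10]. The characteristic class that occurs in it is known from the theory of mass partitions [12].

**Lemma 6.** *There are a compact polyhedron $B$ of dimension $k2^k$ and a balanced covering $\tilde B\to B$ such that $B$ is not a union of $k$ open sets over each of which the covering has a section.*

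**Proof.** *The covering.* On $\Lambda=\{1,2,3,4,5\}$ consider the involutions
$$\alpha=(2\,3)(4\,5),\qquad \beta=(1\,3)(4\,5).$$
The only fixed point of $\alpha$ is $1$, and the only fixed point of $\beta$ is $2$. Give $1,2,3$ the weight $+1$ and $4,5$ the weight $-1$. The weights are invariant under both involutions and have sum $1$.

For $i=1,\dots,k$ put $n_i=k2^{i-1}$. Obtain $B_i$ from $[0,1]\times S^{n_i}$ by identifying antipodal points in each of the two boundary spheres. Obtain $\tilde B_i$ from $[0,1]\times S^{n_i}\times\Lambda$ by the identifications
$$(0,v,\tau)\sim(0,-v,\alpha\tau),\qquad (1,v,\tau)\sim(1,-v,\beta\tau).$$
Then $\tilde B_i\to B_i$ is a five-sheeted covering. The product $\tilde B\to B$ of these $k$ coverings is balanced by the product of the weights, and $\dim B=k+\sum n_i=k2^k$.

Suppose that $B$ is a union of $k$ open sets with sections. Let
$$\Omega=[0,1]^k\times\prod_i S^{n_i},\qquad J=(\Lambda^k)^{*k}.$$
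Let $g_i$ change the sign of the $i$-th spherical coordinate. Let $\alpha_i$ and $\beta_i$ act on $J$ through the $i$-th coordinate of $\Lambda^k$. The covering is trivial over $\Omega$. So the sections, together with a partition of unity on $B$, give a continuous mapping $\Psi:\Omega\to J$ with
$$\Psi(s,g_iv)=\alpha_i\Psi(s,v)\ \text{ if } s_i=0,\qquad \Psi(s,g_iv)=\beta_i\Psi(s,v)\ \text{ if } s_i=1. \tag{2.1}$$

*A generic projection.* Each vertex $z$ of $J$ belongs to one of the $k$ factors and carries a label $\tau(z)\in\Lambda^k$. Choose a mapping $\pi:J\to R^k$, affine on simplices, with the following properties.

(i) $\pi_i(z)<0$ if $\tau_i(z)=1$, and $\pi_i(z)>0$ if $\tau_i(z)=2$.

(ii) The images of the vertices of each simplex are linearly independent.

(iii) For $\theta=\alpha_i$ or $\beta_i$, and for each simplex, the vectors $\pi(z)-\pi(\theta z)$, taken over its vertices with $\theta z\ne z$, are linearly independent.

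Condition (i) is open and can be satisfied. Conditions (ii) and (iii) hold generically. Indeed, a simplex has at most $k$ vertices, and these lie in different factors, so that the pairs $\{z,\theta z\}$ are disjoint.

By (ii), $0\notin\pi(J)$. By (iii), the equality $\pi(x)=\pi(\theta x)$ forces every vertex in the support of $x$ to be fixed by $\theta$. Hence, by (i),
$$\pi(x)=\pi(\alpha_ix)\ \Rightarrow\ \pi_i(x)<0,\qquad \pi(x)=\pi(\beta_ix)\ \Rightarrow\ \pi_i(x)>0. \tag{2.2}$$

*The obstruction.* Let $G$ be the group of order $2^k$ generated by the $g_i$, and put $h=\pi\Psi$. For each character $\chi:G\to\{\pm1\}$ define
$$h_\chi(s,v)=2^{-k}\sum_{g\in G}\chi(g)\,h(s,gv).$$
Let $\xi_\chi$ be the line bundle associated with $\chi$ on $P=\prod_i RP^{n_i}$. The mappings $h_\chi$ form a section of $\bigoplus_\chi\xi_\chi^{\oplus k}$ over $[0,1]^k\times P$. This section has no zero, since $\sum_\chi h_\chi=h$.

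Write $h_1$ for the component belonging to the trivial character. At a point where all the other components vanish, $h(s,gv)=h_1(s,v)$ for every $g$. By (2.1) and (2.2), the $i$-th coordinate of $h_1$ at such a point is negative if $s_i=0$ and positive if $s_i=1$.

Let $s^0$ be the centre of the cube. It follows that on $\partial[0,1]^k\times P$ we can deform $h_1$ linearly into $s-s^0$, and then the other components into $0$, without creating a zero. The relative mod $2$ Euler class of the section is therefore the cross product of the generator of $H^k([0,1]^k,\partial[0,1]^k;\mathbb F_2)$ with the top Stiefel–Whitney class of $\bigoplus_{\chi\ne1}\xi_\chi^{\oplus k}$. The latter class is
$$\prod_{\emptyset\ne I\subset\{1,\dots,k\}}\Bigl(\sum_{i\in I}t_i\Bigr)^k\ \in\ H^*(P;\mathbb F_2)=\mathbb F_2[t_1,\dots,t_k]/(t_1^{n_1+1},\dots,t_k^{n_k+1}).$$

Exactly $2^{i-1}$ of the sets $I$ have largest element $i$. In the lexicographic order with $t_k>\dots>t_1$, the leading monomial of this product is thus $\prod t_i^{n_i}$, with coefficient $1$. So the relative Euler class is nonzero, and the section must have a zero. This is a contradiction. □

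**Lemma 7.** *Let $\tilde B\to B$ be a balanced covering of a compact polyhedron of dimension $n$. There is a family over $B$ of self-maps of the $(n+2)$-dimensional ball such that some open neighbourhood $W$ of its fixed point set maps continuously to $\tilde B$ over $B$.*

**Proof.** Triangulate $B$ and lift the triangulation. Let $e:\tilde B\to R^{n+1}$ be affine on simplices, with generic values at the vertices. Two different lifts of a simplex are disjoint. So the differences between the images of their corresponding vertices, at most $n+1$ in number, are linearly independent. Thus $e$ is injective on each fibre $\tilde B_b$. Choose $\rho>0$ so that, for every $b$, the closed balls of radius $2\rho$ about the points of $e(\tilde B_b)$ are disjoint.

Let $D$ be the ball of dimension $n+2$, and identify its boundary $S$ with $R^{n+1}\cup\{\infty\}$. For each integer $w$ fix a mapping $\kappa_w:S\to S$ of degree $1-w$ which is the identity outside the open unit ball of $R^{n+1}$. Define $\varphi_b:S\to S$ by
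$$\varphi_b(y)=e(x)+\rho\,\kappa_{w(x)}\bigl((y-e(x))/\rho\bigr)\qquad\text{if } |y-e(x)|\le\rho,\ x\in\tilde B_b,$$
and by $\varphi_b(y)=y$ elsewhere. It depends continuously on $b$, and its degree is $1-\sum w(x)=0$.

We claim that for some $m$ the mapping $(b,y)\mapsto\varphi_b^m(y)$ extends to a continuous $H:B\times D\to S$. We argue one simplex at a time, starting from the empty subcomplex and $m=0$. Suppose $H$ is defined over a subcomplex that contains $\partial\sigma$ but not $\sigma$. Together with $\varphi_b^m$ on $\sigma\times S$, it gives a mapping $\partial(\sigma\times D)\to S$.

Replace $H(b,y)$ by $\varphi_b(H(b,y))$ and $m$ by $m+1$. The new mapping on $\partial(\sigma\times D)$ is homotopic to the old one followed by $\varphi_{b_0}$, for a fixed $b_0\in\sigma$. Since $\varphi_{b_0}$ has degree zero, the new mapping is null-homotopic, and so it extends over $\sigma\times D$. This proves the claim.

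Let $f(b,y)$ be the antipode of $H(b,y)$ in $S$. A fixed point $y$ of $f(b,\cdot)$ lies in $S$ and is moved by $\varphi_b^m$. Hence it lies within $\rho$ of $e(\tilde B_b)$. Let $W$ consist of the pairs $(b,y)$ such that $y$ is not the centre of $D$ and its radial projection to $S$ is at distance less than $2\rho$ from $e(x)$ for some $x\in\tilde B_b$. This $x$ is unique and depends continuously on $(b,y)$. □

**Proof of Theorem 4.** Apply Lemma 7 to the covering of Lemma 6. If $s_1,\dots,s_k$ were formulas for $W$, the open sets $\{b:(b,s_i(b))\in W\}$ would cover $B$, and the covering would have a section over each of them. So the genus exceeds $k$. Now transfer the family to $C$ as in § 1, no. 4. □

**Corollary.** *The genus of inward families on $C$ is bounded if and only if $C$ is finite-dimensional.*

*Let $C$ be infinite-dimensional and $n\ge2$. Let $g(n)$ be the largest genus of an inward family on $C$ with $\dim B\le n$, and let $\kappa$ be the least $k\ge2$ with $n\le(k-2)2^k+1$. Then*
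$$\kappa-1\le g(n)\le\kappa .$$
*Moreover, $g(n)=k+1$ whenever $k2^k\le n\le(k-1)2^{k+1}+1$.*

**Proof.** The first assertion follows from Theorems 1 and 4. Next, $\kappa\ge3$, and
$$n\ge(\kappa-3)2^{\kappa-1}+2\ge(\kappa-2)2^{\kappa-2}.$$
So Theorem 4 gives $g(n)>\kappa-2$. The rest is immediate from Theorems 3 and 4. □

For example, $g(n)=3$ for $2\le n\le9$ (by Theorems 2 and 3), $g(n)=4$ for $24\le n\le33$, and $g(n)=5$ for $64\le n\le97$.

**Remark.** Lemma 7 and Theorem 3 also show that a balanced covering of a compact polyhedron of dimension at most $(k-2)2^k+1$ has Schwarz genus at most $k$. Over a connected base, a covering is balanced exactly when the degrees of its components have greatest common divisor $1$.

## § 3. APPLICATIONS

### 1. Fixed points with few comparisons.

In a normed space, call $x$ an *$\varepsilon$-fixed point* of $f$ if $\|f(x)-x\|<\varepsilon$.

**Theorem 5.** *Let $C\subset R^d$ be a compact convex set with nonempty interior, where $d\ge2$, and let $\varepsilon>0$.*

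*1) For every equicontinuous class of self-maps of $C$ there are points $p_1,\dots,p_N\in C$ and $d+1$ polynomial mappings $s_i:C^N\to C$ such that, for each $f$ in the class, one of the points $s_i(f(p_1),\dots,f(p_N))$ is an $\varepsilon$-fixed point. Such a point can be singled out by $\lceil\log_2(d+1)\rceil$ comparisons between continuous functions of the values $f(p_l)$.*

*2) On the space of all continuous self-maps of $C$, with the uniform metric, there are $2d+2$ continuous mappings $s_i$ into $C$ such that, for every $f$, some $s_i(f)$ is an $\varepsilon$-fixed point.*

**Proof.** 1) Take a partition of unity $\phi_l$ subordinate to small balls about points $p_1,\dots,p_N$ of $C$. For $b\in C^N$ put $f_b=\sum\phi_lb_l$. If the balls are small enough, then each $f$ in the class is within $\varepsilon/2$ of $f_b$, where $b_l=f(p_l)$.

By Theorem 1 there are $d+1$ continuous mappings $s_i:C^N\to C$ whose residuals $r_i(b)=\|f_b(s_i(b))-s_i(b)\|$ satisfy $\min_ir_i<\varepsilon/2$. By compactness, this inequality survives small uniform changes of the $s_i$. We may therefore shrink the $s_i$ slightly towards an interior point of $C$ and then approximate them by polynomials.

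To select an index, split the remaining indices into two halves, compare the minima of the $r_i$ over the two halves, keep the better half, and repeat.

2) The space in question is separable and metric. Choose a countable locally finite partition of unity $\lambda_l$ subordinate to open balls of radius $\varepsilon/2$ about maps $f_1,f_2,\dots$. Put $\nu(f)=\sum\lambda_l(f)f_l$, which is within $\varepsilon/2$ of $f$. By local finiteness there is a continuous function $\mu\ge1$ such that $\lambda_l(f)=0$ for $l>\mu(f)$.

On the closed set $A_m=\{m-1\le\mu\le m\}$, the mapping $\nu$ takes values in the convex hull of $f_1,\dots,f_m$, which is compact. Theorem 1, applied to this hull with accuracy $\varepsilon/2$, gives $d+1$ continuous mappings on $A_m$ with the required property.

The sets $A_m$ with $m$ even are disjoint and locally finite. So their mappings combine into $d+1$ continuous mappings on a closed set, and these extend to the whole space by Tietze's theorem. The sets with $m$ odd give $d+1$ more. □

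In infinite dimensions, the number of formulas for a given accuracy is controlled by the metric entropy.

**Theorem 6.** *Let $C$ be a compact convex set in a normed space, covered by $N$ open balls of radius $\delta=\varepsilon/(2\ell+2)$ with centres in $C$. Put $k=\max(3,\lceil2\log_2N\rceil)$. There are $k$ continuous mappings of the values of $f$ at the centres such that, for every $\ell$-Lipschitz $f:C\to C$, one of them gives an $\varepsilon$-fixed point.*

**Proof.** Let $\phi_p$ be a partition of unity subordinate to the balls, indexed by their centres. For a stochastic $N\times N$ matrix $b$, put
$$f_b(x)=\sum_{p,q}\phi_p(x)\,b_{pq}\,q .$$
If $b_{pq}=\phi_q(f(p))$, then $\|f_b-f\|\le(\ell+1)\delta=\varepsilon/2$. The stochastic matrices form a compact set of dimension less than $N^2\le(k-2)2^k$. Apply Theorem 3 with accuracy $\varepsilon/2$. □

### 2. Equilibria and quasi-variational inequalities.

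**Theorem 7.** *Consider the finite games of a fixed format, described by $n$ payoff entries in $[0,1]$. Suppose that $k\ge2$ and $n\le(k-2)2^k+1$. For every $\varepsilon>0$ there are $k$ polynomial mappings from payoffs to mixed strategy profiles such that, for each game, one of them gives an $\varepsilon$-Nash equilibrium.*

**Proof.** Let $B=[0,1]^n$, and let $C$ be the set of mixed profiles. Let $F(b,x)+x$ be the set of profiles of best replies to $x$ in the game $b$. Then $F$ is an inward family. The pairs $(b,x)$ at which every unilateral deviation gains less than $\varepsilon$ form an open neighbourhood of $Z(F)$. Apply Theorem 3, and approximate by polynomials within the affine hull of $C$, as in Theorem 5. □

The example in the introduction has $n=20000\le10\cdot2^{12}+1$.

We end with quasi-variational inequalities in which, as in [19], the constraint sets need not lie in $C$.

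**Theorem 8.** *Let $X$ be a normed space and let $A:B\times C\to X^*$ be norm continuous. Let $E$ be an upper and lower semi-continuous multivalued mapping from $B\times C$ into $X$, with nonempty convex compact values, such that $E(b,x)-x\subset I_C(x)$. Let $k\ge3$, and suppose that*
$$\dim C\le k-1\qquad\text{or}\qquad\dim B\le(k-2)2^k+1 .$$
*Then for every $\varepsilon>0$ there are continuous $s_1,\dots,s_k:B\to C$ such that, for each $b$, one of the points $x=s_i(b)$ satisfies*
$$\operatorname{dist}(x,E(b,x))<\varepsilon,\qquad \min_{y\in E(b,x)}\langle A(b,x),y-x\rangle>-\varepsilon. \tag{3.1}$$

**Proof.** Let $F(b,x)+x$ be the set of minimizers of $A(b,x)$ on $E(b,x)$. By Berge's maximum theorem [1], $F$ is an inward family, and both left-hand sides in (3.1) are continuous. Both vanish on $Z(F)$. So (3.1) defines an open neighbourhood of $Z(F)$, and Theorem 1 or Theorem 3 applies. □
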